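\documentclass[a4paper,10pt]{amsproc}
\usepackage{amssymb,enumitem,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[First-order conditions for control and stopping]{First-Order Conditions at Regular Optima of Stochastic Control and Stopping Problems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Selim, Ganguly, Pakniyat and Tsiotras obtained first-order necessary conditions for controlling and stopping a diffusion with nondegenerate, state-independent noise under a scalar terminal expectation constraint. Their conditions are written along the characteristics of the Fokker--Planck equation. We give a short proof, both for state-dependent and for common terminal times. One change of variables moves the feedback together with the continuation region, It\^o's formula gives the resulting change of cost exactly, and the conditions are read off from its linear part. Like the original, the result presupposes a regular stopping surface, density and costate, and a class of competitors that is stable under small perturbations. We state these requirements explicitly. The multipliers are constructed, except in an abnormal case where an example shows that the conditions can fail.
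\end{abstract}

\maketitle

\section{Introduction}

A controller that steers a noisy system towards a terminal target often has to decide when to finish as well as how to act. When the target is a requirement on the terminal distribution, it is natural to study both decisions through the density of the state. For state-independent noise, this density is carried by an ordinary differential equation whose velocity is the drift corrected by the score. Selim, Ganguly, Pakniyat and Tsiotras \cite{SGPT26} call this the \emph{Fokker--Planck transformation}. Their principal result, \cite[Theorem~4.15]{SGPT26}, is a Pontryagin-type system along the solutions of that equation. Its proof has eight steps and varies an augmented functional in five arguments. In this paper we derive the same system from \emph{one deformation of the optimal strategy}.

\textbf{On existing literature:} For a fixed horizon, deterministic optimality systems involving the score appear in \cite{ZOL24,OR25}, and multipliers for terminal constraints in law are obtained in \cite{Dau20}. Control and stopping under expectation constraints is studied in \cite{BY24}.

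Our argument combines two known ideas. The first is to vary the continuation region. Arkin and Slastnikov \cite{AS15} interpret smooth fit as stationarity under such variations. Costantini, Gobet and El~Karoui \cite{CGE06} differentiate the cost of a stopped diffusion with respect to a space--time domain. Theirs is the work closest to our method, and the boundary term in \eqref{eq:var} is a formula of their type. Pulling back by a perturbation of the identity, and keeping the derivative as a volume integral, are standard devices in shape optimization; see \cite{LS15}, and \cite{SSSW24} for a probabilistic treatment. The second idea is to evaluate one strategy with the value function of another. This is the classical verification argument, known in reinforcement learning as the performance-difference lemma \cite{KL02,ZTY23,CGZ25}.

\subsection*{Contributions}
The optimality system is due to \cite{SGPT26}. What we add is the following.
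\begin{enumerate}[label=\textup{(C-\alph*)},leftmargin=*]
\item \textbf{One variation formula:} Control stationarity, the costate equation and terminal transversality come from three choices of test function in \eqref{eq:var}. The state-dependent stopping condition then follows with no further variation. We need no augmented functional, Wasserstein tangent vectors, derivatives of indicator functions or endpoint variations.
\item \textbf{No derivative of the feedback:} Since the feedback is carried along by the deformation, it is never differentiated. The stopping surface need only be $C^1$.
\item \textbf{Existence of the multipliers:} The proof in \cite{SGPT26} starts from given multipliers. We construct them whenever the optimum is not abnormal, and show that this proviso cannot be removed.
\end{enumerate}

\textbf{Summary of assumptions:} Assumption~\ref{as:data} concerns the data. Assumption~\ref{as:adm} asks that admissible strategies have a $C^1$ stopping surface, a regular density with locally bounded flux, and locally bounded expected costs. Assumption~\ref{as:opt} asks that small deformations of the optimum be admissible and that the costate have integrable first derivatives. For a common terminal time it also asks for continuity at that time. Several of these requirements are informal or tacit in \cite{SGPT26}, and Remark~\ref{rem:compare} says how we have read each one.

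In \S\ref{sec:prelim} we recall three standard facts about diffusions. The problem is set up in \S\ref{sec:problem}. Two lemmas and the statement of the theorem occupy \S\ref{sec:main}, and Appendix~\ref{app:proof} deduces the theorem from the lemmas.

\section{Some preliminaries and background}\label{sec:prelim}

\subsection*{Notation}
We write $z=(t,x)$ and $\cO=(0,\infty)\times\R^n$. The symbols $\nabla$ and $\nabla^2$ refer to $x$, and $\partial_x\xi$ is the Jacobian of a vector field $\xi$. Integrals with no stated measure are taken in $\mathrm{d}t\dd x$. The space $W^{1,2}_{p}$ consists of the functions $\varphi$ with $\varphi,\partial_t\varphi,\nabla\varphi,\nabla^2\varphi\in L^p$, where $p\in(n+2,\infty)$ is fixed. A point of a $C^1$ hypersurface in $\cO$ is \emph{lateral} if the unit normal $(N_t,N_x)$ there has $N_x\neq0$.

\subsection{Background Theory}
A \emph{feedback} is a bounded Borel map $u:[0,\infty)\times\R^n\to\R^m$. It defines the diffusion
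\begin{equation}\label{eq:sde}
\mathrm{d}X_t=f(t,X_t,u(t,X_t))\dd t+\sigma_t\dd W_t,\qquad X_0\sim\mu_0 .
\end{equation}
With $a=\frac12\sigma_t\sigma_t^{\top}$, the process $Z_t=(t,X_t)$ has generator
\[
\cL\varphi=\partial_t\varphi+f(\cdot,u)\cdot\nabla\varphi+\tr(a\nabla^2\varphi).
\]

\begin{assumption}[Regularity of the data]\label{as:data}
The drift $f$, the running cost $L$, the terminal cost $\Phi$ and the scalar constraint function $\Psi$ are $C^1$ with bounded first derivatives. The matrix $\sigma_t\in\R^{n\times n}$ is continuous in $t$ and invertible. The law $\mu_0$ has a density and a finite second moment.
\end{assumption}

We use the following facts, none of which involves optimization.
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=*]
\item\label{F1} Equation \eqref{eq:sde} has a unique weak solution, which is strong Markov. For $0<t\le T$, the density of $X_t$ is at most $Ct^{-n/2}$, where $C$ depends only on the data, $T$ and $\sup|u|$ \cite[Theorem~1.2]{MPZ21}.
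\item\label{F2} It\^o's formula holds for functions in $W^{1,2}_{p,\mathrm{loc}}$ \cite[\S2.10]{Kry80}.
\item\label{F3} (Feynman--Kac formula.) Let $\theta$ be the exit time of $Z$ from an open set $\cD$, let $G$ be continuous, and put
\begin{equation}\label{eq:V}
V(z)=\E_z\Big[\int_t^{\theta}L(Z_r,u(Z_r))\dd r+G(Z_\theta)\mathbf 1_{\{\theta<\infty\}}\Big].
\end{equation}
Suppose that this converges absolutely and is locally bounded. Then $V\in W^{1,2}_{p,\mathrm{loc}}(\cD)$ and $\cL V+L(\cdot,u)=0$ a.e. Moreover, $V$ tends to $G$ at each boundary point from which $Z$ a.s.\ enters the exterior of $\cD$ immediately.
\end{enumerate}
The strong Markov property reduces \ref{F3} to the Dirichlet problem on small cylinders, for which see \cite[Chapter~VII]{Lie96}. Immediate entry into the exterior holds at every lateral point of a $C^1$ domain. This follows from Blumenthal's zero--one law, because the noise travels a distance of order $\sqrt r$ in time $r$.

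\section{The central problem}\label{sec:problem}

\subsection{Problem Formulation}
A strategy consists of a feedback $u$ and a finite terminal time $\tau=\tau(x_0)$ for each initial state. It comes with a continuation region $\cD$, a stopping surface $\cE$ and an alive density $\rho$, which is zero outside $\cD$. Its \emph{characteristics} solve
\[
\dot x_t=\tilde f(t,x_t),\qquad \tilde f=f(\cdot,u)-a\nabla\log\rho,\qquad x_0\sim\mu_0 .
\]
We write $\dot\varphi=\partial_t\varphi+\tilde f\cdot\nabla\varphi$, componentwise for vector fields. Problem (P2) of \cite{SGPT26} reads as follows.

\medskip
\noindent\textbf{Problem (P2):} Among admissible strategies, minimize $J$ subject to $K=0$, where
\[
J=\E\Big[\int_0^{\tau}L(t,x_t,u(t,x_t))\dd t+\Phi(\tau,x_\tau)\Big],\qquad K=\E\,\Psi(\tau,x_\tau).
\]

Under \emph{free stopping}, $\tau$ depends on $x_0$. Under \emph{common stopping}, $\tau$ is restricted to be a constant $T>0$, and $\cD=[0,T)\times\R^n$.

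\begin{assumption}[Admissible strategies]\label{as:adm}
Every admissible strategy has these properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\cD$ is relatively open in $[0,\infty)\times\R^n$ and contains $(0,x_0)$ for $\mu_0$-a.e.\ $x_0$. Within $\cO$ it is a $C^1$ domain with boundary $\cE$.
\item $\rho$ is the density of \eqref{eq:sde} killed on leaving $\cD$, and is positive and $C^1$ in $\cD\cap\cO$. Almost every characteristic stays in $\cD$ until it reaches $\cE$ at time $\tau$. Those alive at time $t$ have density $\rho(t,\cdot)$.
\item Under free stopping, $\rho$ tends to zero at $\cE$, and the flux $\rho\tilde f$ is bounded on compact subsets of $\cO$.
\item For the stopped diffusion, the expectation of $\int^\theta|L|\dd t+(|\Phi|+|\Psi|)(Z_\theta)$ is finite under $\mu_0$, and is locally bounded as a function of the starting point.
\end{enumerate}
\end{assumption}

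\subsection{The Costate and the Deformations}
Fix an optimal strategy $(u^*,\tau^*)$. Unless stated otherwise, $\cD,\cE,\rho,\tilde f$ and $\cL$ now belong to it. For $\eta\in\R$, let $V$ be given by \eqref{eq:V} with $u=u^*$ and $G=\Phi-\eta\Psi$. Define
\[
\lambda=\nabla V,\qquad H(z,u,\lambda)=L(z,u)+\lambda\cdot f(z,u),\qquad \tilde H=H+\tr(a\,\partial_x\lambda).
\]
The functions $H$, $\tilde H$ and the partial gradients $H_x,H_u$ are evaluated at $(z,u^*(z),\lambda(z))$. The equation in \ref{F3} becomes
\begin{equation}\label{eq:back}
\partial_tV+\tilde H=0\quad\text{a.e.\ in }\cD .
\end{equation}

A \emph{deformation} is a pair $\zeta=(v,\xi)\in C_c^\infty(\cO;\R^m\times\R^n)$. For small $\zeta$, the map $\psi(t,x)=(t,x-\xi(t,x))$ is a diffeomorphism, and we set
\begin{equation}\label{eq:deform}
u_\zeta=u^*\circ\psi+v,\qquad \cD_\zeta=\psi^{-1}(\cD).
\end{equation}
Under common stopping, $v$ and $\xi$ are supported in $\{0<t<T\}$, and $\zeta$ has a third component $s\in\R$, which changes the terminal time to $T+s$.

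\begin{assumption}[Regularity of the optimum]\label{as:opt}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item In each finite-dimensional space of deformations, all sufficiently small $\zeta$ give admissible strategies.
\item For each $\eta$, the costate $\lambda$ and its first weak derivatives in $(t,x)$ are integrable on $\cD\cap Q$ for every compact $Q\subset\cO$.
\item Under common stopping, the maps $t\mapsto u^*(t,x)$ and $t\mapsto(\rho\tilde f)(t,\cdot)\in L^1(\R^n)$, continued past $T$, are continuous at $T$.
\end{enumerate}
\end{assumption}

\begin{remark}[Comparison with the hypotheses of \cite{SGPT26}]\label{rem:compare}
That paper does not specify its admissible class, beyond asking that the variational analysis be well posed, so a proof has to fix a reading. Assumptions~\ref{as:data} and \ref{as:adm}(a,b) come from its Assumptions 2.1, 3.1, 4.5 and 4.7 and its conventions on the flow. The remaining items are as follows.
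\begin{itemize}[leftmargin=*]
\item It differentiates $\Psi$ without a stated hypothesis. We treat $\Psi$ like $\Phi$.
\item It bounds the velocity on compact sets, which is impossible at an absorbing boundary (cf.\ its Remark~4.9). We bound the flux instead, whose boundary values it uses in its \S3.2.
\item It takes the costs to be well defined and the value functions to be locally bounded. We read this as Assumption~\ref{as:adm}(d).
\item Its Appendix~B perturbs the control, the paths and the stopping surface freely. We read this as Assumption~\ref{as:opt}(a).
\item Its Assumption~4.14 gives the costate locally integrable first derivatives, and it interprets the costate as the gradient of the value function. This is Assumption~\ref{as:opt}(b). We say ``for each $\eta$'' only because we do not presuppose a multiplier; see the last sentence of Theorem~\ref{thm:main}.
\item Assumption~\ref{as:opt}(c) replaces its vanishing-tail conditions. It also ties $u^*(T,\cdot)$, which occurs in the conclusion but has no effect on the cost, to earlier values of the control.
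\end{itemize}
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Deterministic and Stochastic Endpoints}
We first show that $J$ and $K$ can be computed with the diffusion.

\begin{lemma}\label{lem:end}
Let Assumptions~\ref{as:data} and \ref{as:adm} hold. For any admissible strategy with free stopping, let $\nu$ be the law of $(\tau,x_\tau)$. Then $\nu$ is also the law of $Z_\theta$. It is carried by the lateral points of $\cE$ and has a locally bounded density with respect to surface measure. Moreover,
\begin{equation}\label{eq:green}
\int_{\cE}\varphi\dd\nu=\int_{\cD}\rho\,\dot\varphi
\end{equation}
for every $\varphi\in W^{1,1}(\cD)$ that vanishes outside a compact subset of $\cO$.
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty(\cO)$, integrating $\dot\varphi$ along the characteristics and averaging gives \eqref{eq:green}. By Assumption~\ref{as:adm}(c), $\rho$ is continuous on $\cO$ and locally Lipschitz in $x$. An integration by parts in $x$ therefore turns the right side into $\int\rho\,\cL\varphi$, which equals $\E[\varphi(Z_\theta);\theta<\infty]$ by It\^o's formula. Hence the two laws agree.

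By mollification, \eqref{eq:green} holds for Lipschitz $\varphi$. Write $\cD=\{g>0\}$ locally, with a $C^1$ defining function $g$, and apply \eqref{eq:green} to $\varphi\,(1-k|g|)^+$ with $\varphi\ge0$. As $k\to\infty$,
\[
\int\varphi\dd\nu\le o(1)+k\int_{\{0<g<1/k\}}\varphi\,\big(\rho\,|\partial_tg|+C|\nabla g|\big)\longrightarrow C\int_{\cE}\varphi\,|N_x|\dd S,
\]
because $\rho$ vanishes on $\cE$. Thus $\mathrm{d}\nu\le C|N_x|\dd S$ locally. By the trace theorem \cite[\S4.3]{EG15}, both sides of \eqref{eq:green} are now continuous in the $W^{1,1}$ norm, and the identity extends by density.
\end{proof}

Under common stopping, both endpoint laws are the law of $(T,X_T)$, and \eqref{eq:green} holds for $\varphi$ compactly supported in $\{0<t<T\}$. In either case, $J-\eta K=\E\,V(Z_0)$, and the same is true of any admissible strategy with its own value function.

\subsection{The First Variation}
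Let $I(\zeta)$ be the value of $J-\eta K$ at the deformed strategy, and put $\Gamma(\lambda,\xi)=\sum_i\nabla\lambda_i\cdot a\nabla\xi_i$.

\begin{lemma}\label{lem:var}
Let Assumptions~\ref{as:data}, \ref{as:adm} and \ref{as:opt} hold, the last with a fixed $\eta$ in \textup{(b)}. On each finite-dimensional space of deformations, $I$ is continuous near $0$ and differentiable at $0$. Under free stopping its derivative is
\begin{equation}\label{eq:var}
\delta I(\zeta)=\int_{\cD}\rho\,\big[H_u\cdot v+(\dot\lambda+H_x)\cdot\xi-\Gamma(\lambda,\xi)\big]+\int_{\cE}(\nabla G-\lambda)\cdot\xi\dd\nu .
\end{equation}
Under common stopping the last integral is replaced by $s\,\kappa(T)$, where
\[
\kappa(t)=\int_{\R^n}\big(L(\cdot,u^*)+\partial_tG+\tilde f\cdot\nabla G\big)\,\rho(t,x)\dd x .
\]
\end{lemma}

\begin{proof}
Let $Q\subset\cO$ be a compact cylinder whose interior contains the supports of the deformations. Under common stopping take $Q\subset\cD$, and let $s=0$ for now. A subscript $\zeta$ marks the objects of the deformed strategy.

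\emph{An exact identity.} We compare the deformed value function $V_\zeta$ with $V\circ\psi$. Put
\[
h=V_\zeta-V\circ\psi,\qquad R_\zeta=\cL_\zeta(V\circ\psi)+L(\cdot,u_\zeta),
\]
so that $\cL_\zeta h=-R_\zeta$ in $\cD_\zeta$. Let a bar denote composition with $\psi$, and let $\Lambda=\nabla^2V$. Since $a$ depends only on $t$, the chain rule and \eqref{eq:back} give
\begin{equation}\label{eq:R}
\begin{split}
R_\zeta={}&H(z,\bar u^*+v,\bar\lambda)-H(\psi(z),\bar u^*,\bar\lambda)-\bar\lambda\cdot\cL_\zeta\xi\\
&-2\tr(a\bar\Lambda\,\partial_x\xi)+\tr\big(a(\partial_x\xi)^{\top}\bar\Lambda\,\partial_x\xi\big).
\end{split}
\end{equation}
We extend $R_\zeta$ by zero outside $\cD_\zeta$. It is supported in $Q$ and integrable by Assumption~\ref{as:opt}(b). By \ref{F1}, $\rho_\zeta$ is bounded on $Q$, uniformly for small $\zeta$.

The two strategies coincide until the first time $\varsigma$ at which $Z$ lies in $Q$. Hence $h(z)=\E_z[h(Z_\varsigma);\varsigma<\theta]$ for $z\notin Q$, and $h$ is bounded by Assumption~\ref{as:adm}(d). By Lemma~\ref{lem:end} and \ref{F3}, along the deformed diffusion $h$ tends to $G-G\circ\psi$ at the exit point. Apply \ref{F2} to $h$ along this diffusion, on compact sets exhausting $\cD_\zeta$. Dominated convergence yields
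\begin{equation}\label{eq:exact}
I(\zeta)-I(0)=\E\,h(Z_0)=\int R_\zeta\,\rho_\zeta+\int(G-G\circ\psi)\dd\nu_\zeta .
\end{equation}

\emph{Continuity of the weights.} If $g\in L^q(Q)$ with $q<\infty$, then $g\circ\psi$ depends continuously on $\zeta$ in $L^q(Q)$, as one sees by approximating $g$ by continuous functions. So the drift $f(\cdot,u_\zeta)$, which changes only on $Q$, is continuous in $\zeta$ in $L^2(Q)$. By Girsanov's theorem and \ref{F1}, the relative entropy of two of the path laws is at most a constant times the squared $L^2(Q)$ distance between their drifts. The path law is therefore continuous in total variation.

Fix a small $\zeta_0$. Almost every path of its diffusion enters the exterior of $\cD_{\zeta_0}$ immediately after reaching the boundary. For such a path, the exit time from $\cD_\zeta$ is continuous at $\zeta=\zeta_0$. It follows that $\int\varphi\dd\nu_\zeta$ and $\int\varphi\rho_\zeta$ are continuous in $\zeta$ for $\varphi\in C_c(\cO)$. The uniform bound on $\rho_\zeta$ extends the second statement to all $\varphi\in L^1(Q)$.

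\emph{The linear part.} By \eqref{eq:R} and the same remark on composition, $\zeta\mapsto R_\zeta$ is continuous in $L^1(Q)$, and
\[
R_\zeta=\mathbf 1_{\cD}\big[H_u\cdot v+H_x\cdot\xi-\lambda\cdot\cL\xi-2\Gamma(\lambda,\xi)\big]+o(|\zeta|)\quad\text{in }L^1(Q).
\]
Also $G-G\circ\psi=\nabla G\cdot\xi+o(|\zeta|)$ uniformly. Hence \eqref{eq:exact} is continuous near $0$ and differentiable at $0$. Its derivative is obtained by integrating these linear terms against $\rho$ and $\nu$. Integrating by parts in $x$, and then applying \eqref{eq:green} to $\lambda\cdot\xi$, we get
\[
\int\rho\,\lambda\cdot\cL\xi=\int\rho\,\big[\lambda\cdot\dot\xi-\Gamma(\lambda,\xi)\big]=\int\lambda\cdot\xi\dd\nu-\int\rho\,\big[\dot\lambda\cdot\xi+\Gamma(\lambda,\xi)\big].
\]
This gives \eqref{eq:var}. Under common stopping the integrals over $\cE$ vanish.

\emph{Shifting a common terminal time.} The chain rule along the characteristics gives $I(0,0,s)-I(0)=\int_T^{T+s}\kappa(t)\dd t$. The function $\kappa$ is continuous at $T$, by Assumption~\ref{as:opt}(c) and the local bound on the second moments of $X_t$. Next, let $V^s$ be the value function of $(u^*,T+s)$. Near $Q$ it depends continuously on $s$ in the uniform norm, and the differences $V^s-V^{s'}$ are annihilated by $\cL$. Interior estimates \cite[Chapter~VII]{Lie96} make it continuous in $W^{1,2}_p(Q)$. So \eqref{eq:R} and \eqref{eq:exact}, written for $V^s$, show that $I(v,\xi,s)-I(0,0,s)$ is continuous and equals $\delta I(v,\xi,0)+o(|\zeta|)$. Adding the two increments completes the proof.
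\end{proof}

\subsection{Variational Analysis of the Constrained Problem}
Lemma~\ref{lem:var} with $\eta=0$ and $\eta=1$ shows that $J$ and $K$ have first variations $\delta J$ and $\delta K$. We call the optimum \emph{abnormal} if $\delta K$ vanishes identically and $\delta J$ does not.

\begin{theorem}[{First-order optimality conditions; \cite[Theorem~4.15]{SGPT26}}]\label{thm:main}
Let $(u^*,\tau^*)$ solve \textup{(P2)}, let Assumptions~\ref{as:data}, \ref{as:adm} and \ref{as:opt} hold, and suppose that the optimum is not abnormal. Then there is $\eta\in\R$ such that $\lambda=\nabla V$ satisfies the following along $\mu_0$-almost every characteristic.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item \textbf{Optimal control:} For a.e.\ $t\in[0,\tau^*]$,
\begin{equation}\label{OS1}
\partial_uL+\lambda^{\top}\partial_uf=0.\tag{OS1}
\end{equation}
\item \textbf{Costate dynamics:} For a.e.\ $t\in[0,\tau^*]$,
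\begin{equation}\label{OS2}
\dot\lambda=-H_x-\nabla\tr(a\,\partial_x\lambda)-(\partial_x\lambda)^{\top}a\nabla\log\rho.\tag{OS2}
\end{equation}
\item \textbf{Transversality and constraint:} At the endpoint $(\tau^*,x_{\tau^*})$,
\begin{gather}
\lambda=\nabla\Phi-\eta\nabla\Psi,\tag{OS3}\label{OS3}\\
\E\,\Psi(\tau^*,x_{\tau^*})=0.\tag{OS4}\label{OS4}
\end{gather}
\item \textbf{Stopping condition:} Under free stopping, at the endpoint,
\begin{equation}\label{OS5}
\tilde H+\partial_t\Phi-\eta\,\partial_t\Psi=0.\tag{OS5}
\end{equation}
Under common stopping, one has instead
\begin{equation}\label{CS}
\E\big[(\tilde H+\partial_t\Phi-\eta\,\partial_t\Psi)(T,x_T)\big]=0.\tag{CS}
\end{equation}
\end{enumerate}
If a number $\eta$ for which $J-\eta K$ is stationary is given in advance, then the conclusions hold for it, and Assumption~\ref{as:opt}\textup{(b)} is needed for that $\eta$ only.
\end{theorem}

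As in \cite{SGPT26}, derivatives of $\lambda$ are weak derivatives. Accordingly, values on $\cE$ are traces, and $\E\tr(a\,\partial_x\lambda)$ in \eqref{CS} means $-\int\lambda\cdot a\nabla\rho\dd x$ at time $T$. The traces are ordinary values whenever the functions are continuous up to $\cE$.

\begin{remark}[The abnormal case]
The proof in \cite{SGPT26} takes as given multipliers that make the augmented functional stationary. On strategies that obey the dynamics, this functional equals $J-\eta K$. That premise therefore excludes the abnormal case, and it is the situation covered by the last sentence of the theorem.

Without such an exclusion the statement is false. Take common stopping with $n=m=1$, a Gaussian $\mu_0$, and
\[
f=0,\quad\sigma=1,\quad L=1,\quad\Phi=0,\quad\Psi=\frac{(t-1)^2}{1+(t-1)^2}.
\]
Only $T=1$ is feasible, so $u^*=0$, $T=1$ is optimal, and our three assumptions hold. For any $\eta$ and any costate, \eqref{OS3} forces $\lambda(1,\cdot)=0$. Then \eqref{CS} reads $1=0$.
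\end{remark}

\section{Conclusion}
At a regular optimum that is not abnormal, the optimality system of \cite{SGPT26} expresses stationarity under the deformations \eqref{eq:deform}, together with a shift of the terminal time when that time is common. Moving the feedback inside the continuation region gives the costate equation, and moving the boundary gives smooth fit. The regularity of optimal strategies remains a hypothesis, here as in the original work.

\appendix

\section{List of Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$Z_t,\ \theta$ & Space--time diffusion and its exit time\\
$x_t,\ \tau$ & Characteristic and its terminal time\\
$\rho,\ \nu$ & Their shared alive density and endpoint law\\
$\cL\varphi,\ \dot\varphi$ & Generator, and derivative along characteristics\\
$G,\ I$ & $\Phi-\eta\Psi$ and $J-\eta K$\\
$V,\ \lambda$ & Value function of the optimal strategy, and its gradient\\
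\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\noindent\textbf{Step 1: The multiplier.}
If $\delta K\equiv0$, then $\delta J\equiv0$ by hypothesis, and we take $\eta=0$. Otherwise choose $\zeta_0$ with $\delta K(\zeta_0)=1$, and let $\zeta$ satisfy $\delta K(\zeta)=0$. By Lemma~\ref{lem:var}, $K(\eps\zeta+r\zeta_0)$ is continuous near $(\eps,r)=(0,0)$ and equals $r+o(|\eps|+|r|)$. By the intermediate value theorem, it vanishes for some $r=o(\eps)$. Optimality gives $\eps\,\delta J(\zeta)+o(\eps)\ge0$ for both signs of $\eps$, so $\delta J(\zeta)=0$. Hence $\delta J=\eta\,\delta K$ with $\eta=\delta J(\zeta_0)$.

From here on we use only this $\eta$ and the identity $\delta I\equiv0$. By mollification, the right side of \eqref{eq:var} also vanishes when $\xi$ is merely continuous, Lipschitz in $x$ and supported as before. Condition \eqref{OS4} is the constraint $K=0$.

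\medskip
\noindent\textbf{Step 2: The interior conditions.}
Taking $\xi=0$ gives $\rho H_u=0$ a.e., which is \eqref{OS1}. Now take $v=0$ and $\xi=\varphi/\rho$, with $\varphi\in C_c^\infty(\cD\cap\cO;\R^n)$. In the sense of distributions this gives
\[
\dot\lambda_i+H_{x_i}+\tr(a\nabla^2\lambda_i)+\nabla\lambda_i\cdot a\nabla\log\rho=0,
\]
which is \eqref{OS2} because $\partial_x\lambda$ is symmetric. Expanding $\dot\lambda_i$ cancels the score term and leaves
\[
\partial_t\lambda_i+\tr(a\nabla^2\lambda_i)=-f\cdot\nabla\lambda_i-H_{x_i}\in L^p_{\mathrm{loc}}.
\]
Interior estimates give $\lambda\in W^{1,2}_{p,\mathrm{loc}}$, so \eqref{OS2} holds a.e.\ in $\cD$.

The occupation measure of the characteristics is $\rho\dd t\dd x$. Both identities therefore hold at almost every time on almost every characteristic. For the same reason, smooth approximation of $\lambda$ shows that $\dot\lambda$ is its actual derivative along almost every characteristic.

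\medskip
\noindent\textbf{Step 3: The boundary conditions under free stopping.}
Take $v=0$ and $\xi_k=\varphi\,(1-k\rho)^+$, with $\varphi\in C_c^\infty(\cO;\R^n)$. Then $\xi_k=\varphi$ on $\cE$, while
\[
|\xi_k|+\rho\,|\partial_x\xi_k|\le C\,\mathbf 1_{\{\rho\le1/k\}}\quad\text{a.e.\ in }\cD .
\]
Since $\rho>0$ in $\cD\cap\cO$, the first integral in \eqref{eq:var} tends to zero by dominated convergence. Thus $\int(\nabla G-\lambda)\cdot\varphi\dd\nu=0$ for all $\varphi$, which is \eqref{OS3}.

Near a lateral point, choose spatial coordinates in which $\cD=\{x_n>\gamma(t,x')\}$, with $\gamma\in C^1$. By \eqref{eq:back}, $\nabla\tilde H=-\partial_t\lambda$, which is integrable up to $\cE$. So $\tilde H$, like $\lambda$, has a trace: its restriction to the surface $x_n=\gamma+r$ converges in $L^1$ as $r\downarrow0$. For a.e.\ small $r>0$,
\[
\partial_t\big[(V-G)(t,x',\gamma+r)\big]=\big[-\tilde H-\partial_tG+(\lambda_n-\partial_{x_n}G)\,\partial_t\gamma\big](t,x',\gamma+r).
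\]
Since $V=G$ on $\cE$, the left side tends to zero in the sense of distributions. Therefore
\[
\tilde H+\partial_tG=(\lambda_n-\partial_{x_n}G)\,\partial_t\gamma
\]
almost everywhere on this part of $\cE$. By Lemma~\ref{lem:end}, such an identity holds at $\nu$-almost every point, and its right side vanishes by \eqref{OS3}. This proves \eqref{OS5}.

\medskip
\noindent\textbf{Step 4: Common stopping.}
As $t\uparrow T$, the function $V(t,\cdot)$ tends to $G(T,\cdot)$ locally uniformly. The trace of $\lambda=\nabla V$ at time $T$ is thus $\nabla G(T,\cdot)$, which is \eqref{OS3}. Taking $v=\xi=0$ and $s=1$ in Lemma~\ref{lem:var} gives $\kappa(T)=0$. Substituting $\nabla G=\lambda$ and $\rho\tilde f=\rho f-a\nabla\rho$, we obtain
\[
\int_{\R^n}\big[(H+\partial_tG)\,\rho-\lambda\cdot a\nabla\rho\big](T,x)\dd x=0,
\]
which is \eqref{CS}. \qed

\begin{thebibliography}{SGPT26}

\bibitem[AS15]{AS15} V.~I. Arkin and A.~D. Slastnikov, \emph{Variational view to optimal stopping problems for diffusion processes and threshold strategies}, arXiv:1508.01184, 2015.

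\bibitem[BY24]{BY24} E.~Bayraktar and S.~Yao, \emph{Stochastic control/stopping problem with expectation constraints}, Stochastic Process. Appl. \textbf{176} (2024), 104430.

\bibitem[CGE06]{CGE06} C.~Costantini, E.~Gobet, and N.~El~Karoui, \emph{Boundary sensitivities for diffusion processes in time dependent domains}, Appl. Math. Optim. \textbf{54} (2006), 159--187.

\bibitem[CGZ25]{CGZ25} Z.~Cheng, X.~Guo, and Y.~Zhang, \emph{Deterministic policy gradient for reinforcement learning with continuous time and space}, arXiv:2509.23711, 2025.

\bibitem[Dau20]{Dau20} S.~Daudin, \emph{Optimal control of diffusion processes with terminal constraint in law}, arXiv:2012.10707, 2020.

\bibitem[EG15]{EG15} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, revised ed., CRC Press, 2015.

\bibitem[KL02]{KL02} S.~Kakade and J.~Langford, \emph{Approximately optimal approximate reinforcement learning}, Proc. 19th International Conference on Machine Learning, 2002, pp.~267--274.

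\bibitem[Kry80]{Kry80} N.~V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem[Lie96]{Lie96} G.~M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem[LS15]{LS15} A.~Laurain and K.~Sturm, \emph{Distributed shape derivative via averaged adjoint method and applications}, arXiv:1509.01816, 2015.

\bibitem[MPZ21]{MPZ21} S.~Menozzi, A.~Pesce, and X.~Zhang, \emph{Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift}, J. Differential Equations \textbf{272} (2021), 330--369.

\bibitem[OR25]{OR25} M.~Opper and S.~Reich, \emph{On a mean-field Pontryagin minimum principle for stochastic optimal control}, arXiv:2506.10506, 2025.

\bibitem[SGPT26]{SGPT26} A.~Selim, S.~Ganguly, A.~Pakniyat, and P.~Tsiotras, \emph{Nonlinear stochastic optimal control and optimal stopping using the Fokker--Planck transformation}, arXiv:2604.12153, 2026.

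\bibitem[SSSW24]{SSSW24} L.~Schlegel, V.~Schulz, F.~T. Seifried, and M.~W\"urschmidt, \emph{A probabilistic approach to shape derivatives}, arXiv:2409.15967, 2024.

\bibitem[ZOL24]{ZOL24} M.~Zhou, S.~Osher, and W.~Li, \emph{A deep learning algorithm for computing mean field control problems via forward-backward score dynamics}, arXiv:2401.09547, 2024.

\bibitem[ZTY23]{ZTY23} H.~Zhao, W.~Tang, and D.~D. Yao, \emph{Policy optimization for continuous reinforcement learning}, arXiv:2305.18901, 2023.

\end{thebibliography}

\end{document}
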